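\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oh}[1]{\mathcal{O}(#1)}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Id}[1]{\mathit{#1}}
\newcommand{\eps}{\varepsilon}

\title{Sorted Random Sampling from Fair Coins --\\
Exact, with Bounded Delay after a Random Start-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to output a random sample of $n$ numbers from $\{1,\ldots,N\}$ in
sorted order, with exactly the right distribution, on a word RAM whose only
source of randomness is fair coins. In general, such a program cannot have
bounded running time. We show that the unbounded part can be confined to a
start-up of constant expected length. After it, consecutive samples are at most
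a constant number of steps apart in \emph{every} execution, using $\Oh{1}$ words
of working memory. These time bounds assume that $e^{-z}$ and $\ln k!$ can be
approximated to $\Oh{\log N}$ bits in constant time. A read-only table of
$\Oh{N^\eta}$ words suffices for this, for any fixed $\eta>0$. Without such
support, both bounds become $\Oh{\log N}$. The result holds without replacement
and, for $n\le N^{\Oh{1}}$, with replacement. It answers a question of Sanders et
al.\ on real-time sampling. For sampling without replacement and
$2\le n\le N-2$, we also prove that $\Theta(1+\log\binom Nn/B)$ hidden states are
necessary and, disregarding computation time, sufficient when at most
$B\ge7\ceil{\log N}$ coins may be flipped between two samples.
\end{abstract}

\section{Introduction}

A large random sample is often consumed as a sorted stream, for example while a
file is read once or while the edges of a random graph are written. If the
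consumer has deadlines, the relevant cost is the \emph{delay}, the time between
two consecutive samples. Vitter's algorithm~\cite{Vit84} and the online version
of the divide-and-conquer sampler of Sanders, Lamm, H\"ubschle-Schneider,
Schrade, and Dachsbacher~\cite{SLHSD18} have constant expected delay. The latter
authors leave open whether the delay can be a deterministic constant. On a
machine with exact real numbers, recent loop-free generators imply that it can.
On a digital computer there are two obstacles. A bounded number of coin flips
only produces probabilities whose denominators are powers of two. Moreover, some
values of the next sample have probability exponentially small in $n$, far below
what a few random words can resolve.

We show that one word of hidden state, drawn before the first output, overcomes
both obstacles. Section~\ref{s:prelim} fixes the machine model and reviews
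earlier methods. Section~\ref{s:alg} presents the algorithm. It is exact, and its
worst-case delay is proportional to the time needed to \emph{approximate} a ratio
of binomial coefficients to $\Oh{\log N}$ bits. Section~\ref{s:lower} determines
the trade-off between hidden state and coin flips and bounds how short the
start-up can be. Section~\ref{s:gen} covers sampling with replacement and other
variants. Section~\ref{s:impl} shows how to compute the approximations, in
constant time with a table and in logarithmic time without one.
Section~\ref{s:concl} lists what remains open.

\section{Preliminaries and Related Work}\label{s:prelim}

We write $a..b$ for the integers from $a$ to $b$, $\log$ for the binary
logarithm, $z^+$ for $\max(z,0)$, and $[E]$ for the indicator of $E$. Our machine
is a RAM with words of $\Theta(\log N)$ bits. In one step it can do integer
arithmetic (including division), compare, shift, find the most significant bit of
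a word, or obtain up to a word of fair coin flips.

The \emph{gap} of a sample element is the number of elements skipped just before
it. For a uniform $n$-subset of $1..N$, the first gap lies in $0..M$, where
$M=N-n$, and
\begin{equation}\label{eq:gap}
 F(x):=\Pr[\text{gap}\ge x]=\binom{N-x}{n}\Big/\binom Nn,\qquad
 f(x):=\Pr[\text{gap}=x]=\frac{n}{N-x}\,F(x).
\end{equation}
We set $F(M+1)=f(M+1)=0$. Given that the first gap is $u$, the rest of the sample
is an instance of the same problem with parameters $(n-1,N-u-1)$.

Let $\Lambda$ be the smallest power of two that is at least $\max(N,64)$, for the
initial value of $N$. Let $\tau\ge1$ bound the time of a deterministic routine
that uses $\Oh1$ words of working memory and returns $F(y)/F(x)$, for
$x\le y\le M$, with absolute error at most $\Lambda^{-7}$.
Lemma~\ref{lem:tau} gives $\tau=\Oh1$ with a table or with finite-precision
instructions for $e^{-z}$ and $\ln k!$, and $\tau=\Oh{\log N}$ otherwise.
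Table~\ref{tab:algs} compares the methods discussed next.

\begin{table}[t]
\centering
\caption{Exact methods for sorted sampling with $\Oh1$ working registers.}
\label{tab:algs}
\begin{tabular}{lllll}\toprule
Abbrv. & Source & Machine & Delay $\Oh{\cdot}$ & Mnemonic aid\\\midrule
D  & \cite{Vit84} & exact reals & $1$ expected & distance\\
SR & \cite{SLHSD18} & exact reals & $1$ expected & sorted recursive\\
O  & \cite{Ting21} with \cite{Gre26} & exact reals & $1$ worst case & one-liner\\
G  & Section~\ref{s:alg} & words, coins & $\tau$ worst case & gap\\\bottomrule
\end{tabular}
\end{table}

\paragraph*{Algorithms D and SR.}
Algorithm~D~\cite{Vit84} draws each gap by rejection.
Algorithm~SR~\cite{SLHSD18} uses hypergeometric deviates to split off ranges with
a constant expected number of samples. Both contain loops with no constant bound
on the number of iterations.

\paragraph*{Algorithm O.}
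The gap is a binomial deviate whose success probability is beta distributed, a
fact that Ting~\cite{Ting21} uses for sorted sampling. Greaves~\cite{Gre26} gives
an exact loop-free binomial generator. Combining the two yields constant
worst-case delay, provided that uniform real deviates and elementary functions
have infinite precision. Related generators are based on the
acceptance-complement method of Kronmal and Peterson~\cite{KP81}; see
Devroye~\cite{Dev26}. Like Algorithm~D, Algorithm~O remembers only the current
position and count. By Theorem~\ref{thm:hidden}, no such algorithm has an exact
implementation with constant delay on our machine.

\paragraph*{Exact generation from coins.}
The model goes back to Knuth and Yao~\cite{KY76}. Exact word RAM generators with
small expected time are known for geometric~\cite{BF13} and binomial~\cite{FT15}
deviates. Draper, Saad, and Harris~\cite{DS26a,DHS26} carry a random state from
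one draw to the next, as we do, and \cite{DS26b} gives space lower bounds in that
setting. Their objective is the expected amortized number of flips, whereas ours
is the worst case for each draw. Bounded delay can of course be had by computing
and storing the whole sample first, but this takes $\log\binom Nn$ bits of memory.

\section{Sampling with a Spare Gap}\label{s:alg}

The probability that the first two gaps are $u$ and $v$ depends only on $s=u+v$.
It equals
\[
 \pi(s)=\binom{N-s-2}{n-2}\Big/\binom Nn=f(s)-f(s+1).
\]
Suppose that we already own one deviate $x$ with distribution $f$, the
\emph{spare gap}. We use $x$ only to decide how to round the numbers $\pi(s)$ to
$\Oh{\log N}$ bits. This can be done so that all rounding errors have mean exactly
zero. For instance, if $N=3$ and $n=2$, then $f=(\frac23,\frac13)$, and the
probability $\frac13$ may be rounded to $\frac38$ when $x=0$ and to $\frac14$ when
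$x=1$. Drawing from the rounded probabilities turns one exact gap into two. We
output the first and keep the second as the new spare.

So that the analysis can be reused in Section~\ref{ss:repl}, we rely only on the
following properties of a state with at least two samples left.
\begin{itemize}
\item[(A)] $f$ is positive on $0..M$, where $M+2\le\Lambda$, and
 $f(x)/F(x)=\alpha/\beta_x$ for integers $1\le\alpha\le\beta_x\le\Lambda$.
\item[(B)] The possible values of the first two gaps correspond one-to-one to the
 \emph{pairs} $(s,u)$ with $s\in0..S$ and $0\le u<m(s)$, where $u$ is the first
 gap. Here $m(-1)=0$ and $m(s)-m(s-1)\in\{1,2\}$. The pair $(s,u)$ has probability
 $\pi(s)=f(y)-f(y+1)>0$, where $y=m(s)-1$.
\item[(C)] $\pi$ is nonincreasing. With $\lambda=f(0)$, we have
 $\pi(0)\le2\lambda^2$ and $\sum_{r\ge s}\pi(r)\le\lambda e^{-\lambda s/2}$ for
 all $s\ge0$.
\end{itemize}
The integers $M$, $S$, $\alpha$, $\beta_x$, $m(s)$ and the correspondence in (B)
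must be computable in constant time. Note that $S\le M$ and
$\lambda\ge1/\Lambda$.

For sampling without replacement, take $\alpha=n$, $\beta_x=N-x$, $S=M$, and
$m(s)=s+1$. For (C), observe that $\pi(s)=\lambda f'(s)$, where $f'$ and $F'$ are
given by \eqref{eq:gap} for the parameters $(n-1,N-1)$. The function $f'$ is
nonincreasing, $f'(0)\le\lambda$, and $f'(s)/F'(s)\ge(n-1)/(N-1)\ge\lambda/2$.

\subsection{One Gap In, Two Gaps Out (Algorithm G)}

Put $D=\Lambda^6$, $\delta=1/D$, and $\eps=2\Lambda^2\delta=2\Lambda^{-4}$.
Lemma~\ref{lem:round} below provides integer multiples $a(s)$ and $K(x,s)$ of
$\delta$, for $x\in0..M$ and $s\in0..S$, such that
\begin{gather}
 (\pi(s)-\eps)^+\le a(s)\le\pi(s),\qquad a(s)\le K(x,s)\le a(s)+\eps,
 \label{eq:close}\\
 \sum_x f(x)K(x,s)=\pi(s).\label{eq:unbiased}
\end{gather}
For fixed $x$, the rounded probabilities $K(x,s)$ of all pairs need not add up to
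one, and we have no time to compute their sum. The acceptance-complement
method~\cite{KP81} does not need it.

Call a triple $(s,u,l)$ of nonnegative integers \emph{live for $x$} if $(s,u)$ is
a pair and $l\delta<K(x,s)$. Lemma~\ref{lem:number} below provides an injective
partial map $\Id{triple}$ on $0..\frac32D-1$ that does not depend on $x$. Its
image contains every triple that is live for some $x$. It maps all of
$0..\frac12D-1$ to triples that are live for all $x$, which we call the
\emph{reserve}.

A \emph{draw} consists of independent uniform numbers $i\in\frac12D..\frac32D-1$
and $j\in0..\frac12D-1$. It takes fewer than $12\log\Lambda$ coin flips. The draw
is \emph{critical} if $\Id{triple}(i)=(s,u,l)$, where $(s,u)$ is a pair and
$a(s)\le l\delta<a(s)+\eps$. Figure~\ref{fig:G} shows the algorithm. All
quantities except $\Lambda$, $D$, $\delta$, and $\eps$ refer to the current values
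of $n$ and $N$. The start-up is an instance of Wilson's read-once coupling from
the past~\cite{Wil00}.

\begin{figure}[ht]
\begin{tabbing}
\hspace{1.5em}\=\hspace{1.5em}\=\hspace{1.5em}\=\kill
\textbf{Function} $\Id{step}(x,i,j)$\\
\>\textbf{if} $\Id{triple}(i)$ is defined and live for $x$ \textbf{then}
   $(s,u,l):=\Id{triple}(i)$\\
\>\textbf{else} $(s,u,l):=\Id{triple}(j)$\\
\>\textbf{return} the two gaps $(u,v)$ that belong to $(s,u)$\`// here $v=s-u$\\[1.5ex]
\textbf{Function} $\Id{start}()$\\
\>\textbf{repeat} draw $(i,j)$ \textbf{until} the draw is not critical\\
\>$(x,v):=\Id{step}(0,i,j)$\\
\>\textbf{loop}\\
\>\>draw $(i,j)$\\
\>\>\textbf{if} the draw is not critical \textbf{then return} $x$\\
\>\>$(x,v):=\Id{step}(x,i,j)$\`// keep the first gap\\[1.5ex]
\textbf{Function} $\Id{sampleG}(n,N)$\\
\>$x:=\Id{start}()$;\quad $\Id{pos}:=0$\\
\>\textbf{while} $n\ge2$ \textbf{do}\\
\>\>draw $(i,j)$;\quad $(u,x):=\Id{step}(x,i,j)$\`// keep the second gap\\
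\>\>$\Id{pos}:=\Id{pos}+u+1$;\quad $N:=N-u-1$;\quad $n:=n-1$\\
\>\>\textbf{output} $\Id{pos}$\\
\>\textbf{output} $\Id{pos}+x+1$
\end{tabbing}
\caption{Algorithm~G for sorted sampling without replacement.}\label{fig:G}
\end{figure}

\begin{theorem}\label{thm:main}
For $2\le n\le N$, Algorithm~G outputs an exactly uniform $n$-subset of $1..N$ in
increasing order, using $\Oh1$ words of working memory. After the start-up, each
output takes $\Oh\tau$ steps and $\Oh{\log N}$ coin flips in every execution. The
start-up takes $\Oh\tau$ steps per draw, and for every integer $t\ge1$ it makes
more than $t$ draws with probability at most $N^{1-t}$.
\end{theorem}

\begin{proof}
We first show that if $x$ has distribution $f$ and the draw is independent of $x$,
then $\Id{step}$ selects each pair $(s,u)$ with probability $\pi(s)$. Let $c(s,u)$
be $\delta$ times the number of reserve triples that begin with $(s,u)$. These
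values add up to $\frac12$. For fixed $x$, exactly $K(x,s)/\delta$ live triples
begin with $(s,u)$. They include the reserve triples, and each of the others equals
$\Id{triple}(i)$ with probability $\delta$. So the first branch selects $(s,u)$
with probability $K(x,s)-c(s,u)$. By \eqref{eq:unbiased}, the average over $x$ is
$\pi(s)-c(s,u)$. Summing over all pairs shows that each branch is taken with
probability $\frac12$. Since $j$ is independent of $(x,i)$, the second branch
selects $(s,u)$ with probability $\frac12\cdot2c(s,u)$. The total is $\pi(s)$.

The main loop has the following invariant: conditioned on all outputs so far, $x$
has the gap distribution of the remaining problem. If this holds before an
iteration, then $\Id{step}$ returns the next two gaps with their correct joint
distribution. Hence the new output has the correct conditional distribution, and
the invariant holds again. When one sample is left, the invariant says that the
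last output is correct.

It remains to analyze the start-up. Whether a draw is critical does not depend on
$x$. There are at most $\Lambda^2$ pairs, so a draw is critical with probability
$\kappa\le\eps\Lambda^2\le1/(2\Lambda)$. By \eqref{eq:close}, the result of
$\Id{step}$ for a noncritical draw does not depend on $x$ either. Let $\mu$ be the
distribution of the first returned gap for a noncritical draw, and let $P$ be the
transition matrix from $x$ to the first returned gap for a critical draw. The first
paragraph gives $f=(1-\kappa)\mu+\kappa fP$. Substituting this equation into itself
yields
\[
 f=\sum_{k\ge0}(1-\kappa)\kappa^k\,\mu P^k .
\]
The right-hand side is the distribution returned by $\Id{start}$. That function
stops at the second noncritical draw. It therefore makes more than $t$ draws only
if at least $t-1$ of the first $t$ are critical, which has probability at most
$t\kappa^{t-1}\le\Lambda^{1-t}\le N^{1-t}$.

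By Lemmas~\ref{lem:round} and~\ref{lem:number}, a call of $\Id{step}$ and a test
for criticality take $\Oh\tau$ steps on $\Oh1$ numbers of $\Oh{\log\Lambda}$ bits.
\end{proof}

\subsection{Rounding without Bias}

The quantity $[x=y]-[x=y+1]$ has mean $f(y)-f(y+1)$, but it fluctuates widely. We
add a telescoping term of mean zero that removes almost all of the fluctuation.
Such terms are familiar from Stein's method~\cite{Ste86} and from zero-variance
Monte Carlo estimators~\cite{AC99}. Here we also need the result to be nonnegative
and to have a short binary expansion.

\begin{lemma}\label{lem:round}
Under (A) and (B), there are integer multiples $a(s)$ and $K(x,s)$ of $\delta$ that
satisfy \eqref{eq:close} and \eqref{eq:unbiased}. Each can be computed in
$\Oh\tau$ steps.
\end{lemma}

\begin{proof}
Fix $s$, let $y=m(s)-1$, and put $\beta_{M+1}=\alpha$. For any real sequence
$q=(q_0,\ldots,q_{M+1})$ and $x\in0..M$, define
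\[
 k_q(x)=[x=y]-[x=y+1]+(\beta_x-\alpha)\,q_{x+1}-\beta_x\,q_x .
\]
By (A), $\beta_xf(x)=\alpha F(x)$ and $(\beta_x-\alpha)f(x)=\alpha F(x+1)$. The
mean of $k_q$ therefore telescopes, and for \emph{every} $q$,
\begin{equation}\label{eq:stein}
 \sum_xf(x)\bigl(\alpha q_0+k_q(x)\bigr)=f(y)-f(y+1)=\pi(s).
\end{equation}
Consider the sequence
\[
 q^*_x=\frac{\beta_{y+1}-\beta_y+\alpha}{\beta_y\beta_{y+1}}\cdot\frac{F(y)}{F(x)}
 \quad(x\le y),\qquad
 q^*_{y+1}=-\frac1{\beta_{y+1}},\qquad q^*_x=0\quad(x>y+1).
\]
It satisfies $k_{q^*}(x)=0$ for all $x$. For $x<y$ this follows from
$F(x+1)/F(x)=(\beta_x-\alpha)/\beta_x$, and for $x\ge y$ by substitution. So
\eqref{eq:stein} gives $\alpha q_0^*=\pi(s)$, and hence
$q^*_y=\pi(s)/(\alpha F(y))\in(0,1]$. As $q^*_y$ is a positive fraction with
denominator $\beta_y\beta_{y+1}$, we have $q^*_y\ge\Lambda^{-2}$.

We now round $q^*$. For $x\le y+1$ we can compute, deterministically and in
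$\Oh\tau$ steps, a multiple $\tilde q_x$ of $\delta$ with
$|\tilde q_x-q^*_x|\le\delta$. Let
\[
 \hat q_x=\tilde q_x-(2(y-x)+3)\,\delta\quad(x\le y+1),\qquad
 \hat q_x=0\quad(x>y+1).
\]
For $x\le y+1$, the deficit $d_x=q^*_x-\hat q_x$ lies between $2(y+1-x)\delta$ and
$2(y+2-x)\delta$. For larger $x$ it is zero. Thus
$2\Lambda\delta\ge d_0\ge d_1\ge\cdots\ge0$, and
\[
 k_{\hat q}(x)=\beta_xd_x-(\beta_x-\alpha)d_{x+1}\in[0,\eps].
\]

Finally, let $q_x=\hat q_x^+$ for $x\le y$ and $q_x=\hat q_x$ for $x>y$. Since
$\hat q_y\ge\Lambda^{-2}-4\delta>0$, we have $k_q(x)=k_{\hat q}(x)$ for $x\ge y$.
For $x<y$, put $z=(\beta_x-\alpha)\hat q_{x+1}$ and $w=\beta_x\hat q_x$. Then
$z-w=k_{\hat q}(x)\in[0,\eps]$, and so $k_q(x)=z^+-w^+\in[0,\eps]$.

Define $a(s)=\alpha q_0$ and $K(x,s)=a(s)+k_q(x)$. Both are multiples of $\delta$,
because all coefficients are integers. They involve only $q_0$, $q_x$, and
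$q_{x+1}$. We have $a(s)=(\pi(s)-\alpha d_0)^+$ and $0\le\alpha d_0\le\eps$, which
completes the proof of \eqref{eq:close}. Equation \eqref{eq:unbiased} is
\eqref{eq:stein}.
\end{proof}

\subsection{Numbering the Triples}

We enclose the live triples between two unions of boxes, as is usual for hat and
squeeze functions. The constants are not optimized.

\begin{lemma}\label{lem:number}
Under (A)--(C) and \eqref{eq:close}, there is an injective partial map
$\Id{triple}$ on $0..\frac32D-1$, independent of $x$, whose image contains every
triple that is live for some $x$, and which maps all of $0..\frac12D-1$ to triples
that are live for all $x$. It can be evaluated with $\Oh1$ steps and $\Oh1$
evaluations of $a$.
\end{lemma}

\begin{proof}
For $s\le S$, let $\Id{lo}(s)=(a(s)-\eps)^+$ and $\Id{hi}(s)=a(s)+2\eps$. For
$s>S$, let $\pi(s)=\Id{lo}(s)=\Id{hi}(s)=0$ and $m(s)=m(s-1)+1$. Both $\Id{lo}$ and
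$\Id{hi}$ are within $2\eps$ of $\pi$. Since $\pi$ is nonincreasing,
\eqref{eq:close} gives
\begin{equation}\label{eq:lohi}
 \Id{lo}(s'')\le K(x,s)\le\Id{hi}(s')\qquad
 \text{whenever } s'\le s\le s''\text{ and }s\le S .
\end{equation}
For an interval $I$, let $\Id{Box}(I,b,h)$ consist of the triples with $s\in I$,
$u<b$, and $l\delta<h$. The \emph{volume} of a set of triples is $\delta$ times its
size. Our heights $h$ are multiples of $\delta$, so a box has volume $|I|\,bh$.

Let $\sigma=\max(1,\floor{1/(16\lambda)})$ and $Y=2^{11}\sigma$. Then
$\sigma\le\Lambda$ and $\lambda\sigma\ge\frac1{32}$, so $\lambda Y\ge64$.

\smallskip\noindent\emph{The range $s\ge Y$.}
For each $g\ge0$ with $t=2^gY\le S$, the \emph{tail box}
$\Id{Box}(t..2t-1,\,4t,\,\Id{hi}(t))$ contains all live triples with
$s\in t..2t-1$. By (C),
\[
 4t^2\pi(t)\le8t\sum_{r\ge t/2}\pi(r)\le8\lambda t\,e^{-\lambda t/4}
 \le2^{g+9}e^{-2^{g+4}}\le2^{-g-5}.
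\]
In particular, the pairs with $s\ge Y$ have total probability at most
$\frac1{16}$. Since $2^{g+11}\le t<\Lambda$, we also have
$4t^2\cdot2\eps\le16\Lambda^{-2}\le2^{-g-5}$. So tail box $g$ has volume at most
$2^{-g-4}$.

\smallskip\noindent\emph{The range $s<Y$.}
Let $s_k=k\sigma$, $e_k=s_{k+1}-1$, and $I_k=s_k..e_k$. For $0\le k<2^{11}$, define
the \emph{inner box} $\Id{Box}(I_k,m(s_k),\Id{lo}(e_k))$ and the \emph{outer box}
$\Id{Box}(I_k,m(e_k),\Id{hi}(s_k))$. By \eqref{eq:lohi}, for every $x$ the set of
live triples with $s\in I_k$ contains the inner box and is contained in the outer
box.

For the moment, replace $\Id{lo}$ and $\Id{hi}$ by $\pi$ in the two volumes. Then
$\sum_{s\in I_k}m(s)\pi(s)$ lies between them, and they coincide if $\sigma=1$. If
$\sigma>1$, then $\lambda\sigma\le\frac1{16}$, and their differences add up to at
most
\[
 \sigma\sum_{k\ge0}\bigl(m(e_k)\pi(s_k)-m(s_k)\pi(s_{k+1})\bigr)
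 \le4\sigma^2\sum_{k\ge0}\pi(s_k)
 \le4\sigma\bigl(\sigma\pi(0)+\lambda\bigr)\le\frac9{32}.
\]
The first inequality collects the coefficient of each $\pi(s_k)$ and uses that $m$
grows by at most two per step. The other two use (C).

Restoring $\Id{lo}$ and $\Id{hi}$ affects only intervals with $s_k\le S$, on which
$s<2\Lambda$ and $m(s)\le4\Lambda$. It changes either total volume by at most
$16\Lambda^2\eps\le\frac1{128}$. Hence the inner boxes have total volume at least
$1-\frac1{16}-\frac9{32}-\frac1{128}>\frac12$. The outer boxes have total volume at
most $1+\frac9{32}+\frac1{128}<\frac{11}8$.

\smallskip\noindent\emph{The numbering.}
Starting at $0$, number first the triples of the inner boxes and then the remaining
triples of the outer boxes. The difference between an outer box and its inner box
splits into two products of intervals. So this is a list of $\Oh1$ products of
intervals, and all numbers used are below $\frac{11}8D$. Tail box $g$ receives an
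initial segment of the numbers $i$ with
$2^{-g-4}D\le\frac32D-1-i<2^{-g-3}D$. Given $i$, we find its product of intervals by
scanning the list or by locating a most significant bit. We then recover the three
coordinates by division with remainder.
\end{proof}

\section{Lower Bounds}\label{s:lower}

In this section we sample without replacement, $2\le n\le N-2$, and computation is
free. A \emph{sampler} is a program that uses fair coins and outputs an $n$-subset
of $1..N$ in increasing order. It is \emph{exact} if the subset is uniform. It is
\emph{$B$-bounded} if it never flips more than $B$ coins between two consecutive
outputs. Its \emph{configuration} consists of its memory and program counter. It
has \emph{$H$ hidden states} if, for each nonempty output prefix, at most $H$
configurations can occur immediately after that prefix has been output.

We use twice that the tail \eqref{eq:gap} falls from $F(0)=1$ to
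$F(M)=1/\binom Nn$, by a factor of at most $N$ in each step.

\subsection{Hidden State}

\begin{theorem}\label{thm:hidden}
Every exact $B$-bounded sampler with $H$ hidden states satisfies
\[
 H\ge\frac{\log\binom{N-1}{n-1}}{B+2\log N}.
\]
Conversely, for $B\ge7\ceil{\log N}$ there is an exact $B$-bounded sampler, with no
bound on its computation time, that has at most $2+2\log\binom Nn/\floor{B/7}$
hidden states. For these $B$, the smallest possible $H$ is therefore
$\Theta(1+\log\binom Nn/B)$.
\end{theorem}

\begin{proof}
The lower bound is trivial if $H>N$, so let $H\le N$. Condition on the first output
being $1$. The tail $F$ of the next gap is given by \eqref{eq:gap} for
$(n-1,N-1)$. Let $p_h$ be the conditional probability of configuration $h$, and let
$F_h$ be the tail of the next gap from that configuration. Then
$F(x)=\sum_hp_hF_h(x)$, and each $F_h(x)$ is either zero or at least $2^{-B}$. By
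considering the largest term, we find for each $x\in0..M$ an $h$ with
\[
 2^{-B}p_h\le F(x)\le Hp_h .
\]
So $H$ intervals of length $B+\log H$ contain all the numbers $-\log F(x)$. These
numbers run from $0$ to $\log\binom{N-1}{n-1}$ in steps of at most $\log N$. After
each interval is extended by $\log N$ to the right, the intervals cover this whole
range. This proves the lower bound.

For the upper bound, let $R=2^{\floor{B/7}}\ge N\ge4$. Consider an output prefix
with $Z$ possible completions, and let $g=\floor{\log_RZ}$. Put $t_{-1}=0$,
$t_h=R^h+(Z\bmod R^h)$ for $0\le h<g$, and $t_g=Z$. For $h\in0..g$, \emph{piece} $h$
is the interval $[t_{h-1},t_h)$. We have $R^h\le t_h<R^{h+1}$, and the length $z_h$
of the piece is a multiple of $R^{h-1}$ with $R^h/2\le z_h<R^{h+1}$. Cut the piece
into two \emph{parts}, of lengths $w_h=R^h/2$ and $z_h-w_h$. The hidden state is a
part. The invariant is that, given the prefix, each part has probability equal to
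its length divided by $Z$. For the empty prefix we establish this by rejection
sampling.

The prefix has at most $N$ extensions by one output, and their numbers of
completions add up to $Z$. Lay out all parts of all extensions along $[0,Z)$, in
order of increasing piece index. Those of index at most $h-3$ have total length at
most $NR^{h-2}\le R^{h-1}$, so they lie to the left of the old piece $h$. All other
parts have lengths that are multiples of $R^{h-3}$. So are $Z-t_{h-1}$ and $Z-t_h$.
Measuring from the right end, we see that the nonempty intersections of the old
piece $h$ with new parts have lengths $o_1,o_2,\ldots$ that are multiples of
$R^{h-3}$.

Round the partial sums of the numbers $o_i/z_h$ down to multiples of $R^{-6}$. This
gives a probability vector $(r_i)$ with $|r_i-o_i/z_h|\le R^{-6}$. From the second
part of piece $h$, choose intersection $i$ with probability $r_i$. From the first
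part, choose it with probability
\[
 r'_i=\frac{o_i-r_i(z_h-w_h)}{w_h}.
\]
The $r'_i$ add up to one and are multiples of $R^{-7}$. They are nonnegative because
$(o_i/z_h)(w_h/z_h)\ge R^{-4}/(2R)\ge R^{-6}$. So either choice takes at most $B$
flips, and intersection $i$ is chosen with total probability $o_i/Z$. Move to the new
part that contains it and make the corresponding output. Each new part is reached
with probability equal to its length divided by $Z$. Hence the output has the right
distribution and the invariant is preserved.
\end{proof}

For $n\le N/2$ we have $\log\binom Nn\ge n$, so $B=\Oh{\log N}$ forces
$H=\Omega(n/\log N)$. If Algorithm~G clears its scratch registers before each
output, it has at most $N$ hidden states. For $N^{\Omega(1)}\le n\le N/2$, its number
of hidden bits is thus optimal up to a constant factor.

Its number of flips is optimal too. After the output $1$, the next $k<n$ outputs have
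$\binom{N-n+k}{k}\ge((N-n)/k)^k$ possible values, while a $B$-bounded sampler can
produce at most $H2^{kB}$. Hence
\[
 B\ge\log\frac{N-n}{k}-\frac{\log H}{k}.
\]
With $\Oh1$ words of memory, $n\le N/2$, and $n$ above a suitable constant, this
gives $B=\Omega(\log N)$. This holds even for $N=2n$, where the entropy per sample is
less than two bits.

\subsection{Start-Up}

The next theorem applies the classical divisibility argument for coin
flips~\cite{KY76} to the first output. It shows that the tail bound of
Theorem~\ref{thm:main} is optimal up to a constant factor in the exponent.

\begin{theorem}\label{thm:start}
Let $B\ge0$ be an integer. An exact sampler flips more than $B$ coins before its
first output with probability at least $2^{-B}$. If a sampler never flips more than
$B$ coins before its first output, then its sample has total variation distance at
least $2^{-2B-1}/N$ from the uniform distribution.
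\end{theorem}

\begin{proof}
The probability of flipping more than $B$ coins is a multiple of $2^{-B}$, so the
second statement implies the first. Under its hypothesis, every event that depends
only on the first output has a probability that is a multiple of $2^{-B}$.

Let $Z=\binom Nn$. By Legendre's formula, every prime power that divides $Z$ is at
most $N$. Since $Z>N$, it is not a power of two. If $Z\le2^{B+1}$, then $F(M)=1/Z$
has distance at least $1/(Z2^B)\ge2^{-2B-1}$ from every multiple of $2^{-B}$.
Otherwise, take the smallest $x$ with $F(x)\le2^{-B-1}$. Its distance from the
nearest multiple of $2^{-B}$ is $F(x)>2^{-B-1}/N$.
\end{proof}

\section{Generalizations}\label{s:gen}

\subsection{Sampling with Replacement}\label{ss:repl}

The minimum of $n$ independent values has tail $(1-x/N)^n$. Consecutive ratios of
this tail can have numerators of $n\log N$ bits, so (A) fails. We restore it by
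measuring gaps on a finer scale.

\begin{theorem}\label{thm:repl}
For $2\le n\le N^{\Oh1}$, the sorted sequence of $n$ independent uniform values from
$1..N$ can be generated exactly within the bounds of Theorem~\ref{thm:main}, with
$\tau$ as in Lemma~\ref{lem:tau}.
\end{theorem}

\begin{proof}
Let $\Lambda$ now be the smallest power of two that is at least $\max(nN,64)$.
Imagine discovering the values by questions. For $c=1,2,\ldots,N$, ask each
unresolved value in turn whether it equals $c$. The positive answers list the sample
in sorted order.

At any time, the unresolved values are independent and uniform on their remaining
candidates. Their numbers of candidates differ by at most one, and the value asked
next has the largest number. If $n$ values are unresolved and have $T$ candidates in
total, the next question therefore concerns $c=N+1-\ceil{T/n}$. The answer is
positive with probability $1/\ceil{T/n}$. A negative answer leads from state $(n,T)$
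to $(n,T-1)$. A positive answer leads to $(n-1,\varphi(T))$, where
\[
 \varphi(t)=t-\ceil{t/n}=\floor{t(n-1)/n}.
\]
The initial state is $(n,nN)$. We redefine a gap as the number of negative answers
before the next positive one. The output and the new state follow from the gap in
constant time. So it suffices to verify (A)--(C) for $n\ge2$.

Let $W_n(t)=\prod_{k=0}^{n-1}\floor{(t+k)/n}$ be the product of the numbers of
candidates, with $W_0=1$. Decreasing $t$ by one decreases a largest factor by one.
Hence, for $t\ge n$,
\[
 W_n(t)-W_n(t-1)=W_n(t)/\ceil{t/n}=W_{n-1}(\varphi(t)).
\]
In state $(n,T)$, the gap lies in $0..M$ with $M=T-n$, and
\[
 F(x)=\frac{W_n(T-x)}{W_n(T)},\qquad f(x)=\frac{W_{n-1}(\varphi(T-x))}{W_n(T)} .
\]
This gives (A) with $\alpha=1$ and $\beta_x=\ceil{(T-x)/n}$. It also shows that the
gap distribution is nonincreasing in every state, including those with $n=1$.

Let $T'=\varphi(T)$ and $S=T'-n+1$. For gaps $(u,v)$, define $s\in0..S$ by
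$\varphi(T-u)-v=T'-s$. For given $s$, the possible $u$ are those with
$\varphi(T-u)\ge T'-s$, that is,
\[
 u<m(s):=T+1-\ceil{(T'-s)\,n/(n-1)} .
\]
On $n..T$, the function $\varphi$ takes each value in $n-1..T'$ once or twice, so $m$
grows by one or two in each step. The gaps $(u,v)$ have probability
\[
 \pi(s)=\frac{W_{n-1}(T'-s)-W_{n-1}(T'-s-1)}{W_n(T)}>0 .
\]
For $y=m(s)-1$ we have $\varphi(T-y)=T'-s$ and $\varphi(T-y-1)=T'-s-1$. Hence
$\pi(s)=f(y)-f(y+1)$, which proves (B).

Finally, $\pi(s)=\lambda f'(s)$, where $\lambda=1/\beta_0$ and $f',F'$ belong to
state $(n-1,T')$. The largest number of candidates in that state is $\beta_0$ or
$\beta_0-1$, and it is at least one. So $f'(0)\le2\lambda$ and
$f'(s)/F'(s)\ge\lambda$, which proves (C).
\end{proof}

\subsection{Deterministic Start-Up}

If the first sample has a deadline too, Theorem~\ref{thm:start} shows that some error
must be accepted. Replace $\Id{start}$ by $t$ calls of $\Id{step}$, beginning with
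$x=0$ and keeping the first gap each time. Compare this run with one that uses the
same draws but begins with an exact deviate from $f$. The latter stays exact, and the
two runs agree from the first noncritical draw on. So the \emph{entire} sample has
total variation error at most $\kappa^t\le N^{-t}$, after a deterministic start-up of
$\Oh{t\tau}$ steps. For sampling without replacement with $2\le n\le N-2$,
Theorem~\ref{thm:start} shows that $\Oh{t\log N}$ flips before the first output
cannot give an error below $N^{-\Oh t}$.

\subsection{Bernoulli Sampling and Parallel Sampling}

As noted in \cite{SLHSD18}, a Bernoulli sample is a sample without replacement whose
size is binomial. Adding one exact binomial deviate to the start-up therefore gives
exact Bernoulli sampling with delay $\Oh\tau$. Similarly, Algorithm~G can be the local
sampler in the parallel Algorithm~P of \cite{SLHSD18}. The $\Oh{\log p}$
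hypergeometric deviates, which must then be exact, become part of the start-up on each
of the $p$ processors. Afterwards, every processor streams its samples with delay
$\Oh\tau$.

\section{Implementation Details}\label{s:impl}

It remains to approximate $F(y)/F(x)$. The methods are standard. Any deterministic
routine with the stated accuracy will do, since \eqref{eq:stein} holds for every
sequence~$q$.

\begin{lemma}\label{lem:tau}
The following holds for sampling without replacement and, if $n\le N^{\Oh1}$, with
replacement.
\begin{itemize}
\item[(a)] If $e^{-z}$ for $z\ge0$ and $\ln k!$ for $k\le\Lambda$ can be evaluated in
 constant time with absolute error $\Lambda^{-10}$, then $\tau=\Oh1$.
\item[(b)] For every fixed $\eta>0$, a read-only table of $\Oh{N^\eta}$ words that
 depends only on $\Lambda$ and on fixed constants gives $\tau=\Oh1$.
\item[(c)] Without tables or special instructions, $\tau=\Oh{\log N}$.
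\end{itemize}
\end{lemma}

\begin{proof}
(a) Without replacement, $z=\ln(F(x)/F(y))$ is a signed sum of four values $\ln k!$.
With replacement, use $\ln W_n(bn+r)=(n-r)\ln b+r\ln(b+1)$ for $0\le r<n$, together
with $\ln b=\ln b!-\ln(b-1)!$. In both cases we obtain $z$ with error at most
$4\Lambda^{-9}$. Replace a negative result by zero. Since $e^{-z}$ is $1$-Lipschitz
for $z\ge0$, the final error is below $\Lambda^{-7}$.

(b) Let $Q$ be a power of two of order $\Lambda^\gamma$, for a small constant
$\gamma>0$. With $\Oh{\log\Lambda}$ bits each, tabulate the constant in Stirling's
series, the values $\ln k$ and $\ln k!$ for $k\le2Q$, and $e^{-z}$ for the multiples
$z$ of $1/Q$ up to $10\log\Lambda$. For larger $z$, return zero. Any other $e^{-z}$ is
a table entry times $e^{-\xi}$ with $0\le\xi\le1/Q$. Any $k>2Q$ can be written as
$2^gk_0(1+\xi)$ with $k_0\in Q..2Q$ and $0\le\xi\le1/Q$. In both cases,
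$\Oh{1/\gamma}$ Taylor terms reduce the error below any fixed power of $1/\Lambda$.
Given $\ln k$, the same holds for Stirling's series for $\ln k!$. The table has
$\Oh{Q\log\Lambda}$ words.

(c) Without replacement, let $L=N-x$, $t=y-x$, and $\theta=tn/L$. The ratio is the
probability that a uniform $n$-subset of $1..L$ misses $t$ given elements, which is at
most $e^{-\theta}$. If $\theta\ge7\log\Lambda$, return zero. Otherwise,
inclusion-exclusion writes the ratio as $\sum_{k=0}^{\min(t,n)}(-1)^kb_k$ with
\[
 b_0=1,\qquad \frac{b_{k+1}}{b_k}=\frac{(t-k)(n-k)}{(k+1)(L-k)}\le\frac\theta{k+1}.
\]
The first $\Oh{\log\Lambda}$ terms suffice. The terms, and the factors by which the
recurrence amplifies rounding errors, are at most $e^\theta=\Lambda^{\Oh1}$. So
fixed-point numbers of $\Oh{\log\Lambda}$ bits are accurate enough. With replacement,
pair the sorted factors of $W_n(T-y)$ and $W_n(T-x)$. The ratio becomes a product of
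at most three powers of fractions in $[0,1]$, with exponents at most $n$. Repeated
squaring in fixed-point arithmetic evaluates it in $\Oh{\log n}$ steps and amplifies
rounding errors by a factor $n^{\Oh1}$.
\end{proof}

\section{Conclusions}\label{s:concl}

Exact sorted sampling from fair coins needs an unbounded loop, but only before the
first output. One spare gap then suffices to cancel all later rounding errors. On a
machine that can approximate $e^{-z}$ and $\ln k!$ in constant time, this gives the
deterministic constant delay that Sanders et al.\ asked for, with $\Oh1$ words of
working memory and without real arithmetic. For sampling without replacement with
$N^{\Omega(1)}\le n\le N/2$, the number of hidden bits, the number of flips per
sample, and the exponent in the tail of the start-up are all optimal up to constant
factors.

Two questions remain. We do not know whether constant delay and $\Oh1$ words are
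possible with neither a table nor special instructions; our bound in that setting is
$\Oh{\log N}$. Also, Algorithm~G has not been implemented, and
Lemma~\ref{lem:number} evaluates thousands of boxes per sample. A competitive version
would need a hat function fitted more closely to the gap distribution. The rounding
of Lemma~\ref{lem:round}, which uses only three approximate ratios, could stay as it
is.

\end{document}
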